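# FINITARILY MARKOVIAN GENERATORS WITH POLYNOMIAL TAILS

Claude

*Autonomous unpublished manuscript*

We determine which stationary ergodic finite alphabet processes are isomorphic to a finite alphabet finitarily Markovian process whose look back time has a polynomially decaying tail. They are exactly those isomorphic to a finite alphabet process with block entropies $nh+O(n^\alpha)$ for some $0<\alpha<1$. For zero entropy the correspondence is sharp: this error term can be achieved if and only if the tail $O(n^{\alpha-1})$ can. For positive entropy we obtain half of this exponent, up to a logarithmic factor, through a form of the weak Pinsker theorem which preserves the error term. If independent identically distributed noise may be adjoined, then in any entropy the best tail exponent equals the best exponent for the mean error of forecasting from the last $n$ outputs.

*Keywords:* finitarily Markovian processes, look back time, generators, weak Pinsker property

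*Classification:* 60G10, 37A35, 60G25

## 1. INTRODUCTION

This paper asks what a bound on the memory of a stationary process says about the dynamical system behind it. A process is finitarily Markovian (FM) if almost surely some finite part of the past fixes the conditional distribution of the next output. The length $\tau$ of the shortest such part is the **look back time**. Morvai and Weiss [17] showed that, over a finite alphabet, a sufficiently fast exponential tail for $\tau$ makes it possible to estimate this distribution with almost sure rates along stopping times of density one.

Up to isomorphism, the FM property alone is a weak requirement. Kalikow, Katznelson and Weiss [10] proved that every process of zero entropy has an FM representation. An exponential tail is a very strong requirement: as we shall see, it forces the process to be a Bernoulli shift times a finite rotation. Polynomial tails lie in between, and we identify the systems which admit them.

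The answer is given by the **excess entropy** $e_n=H(X_1,\dots,X_n)-nh$, where $h$ is the entropy rate. A tail $O(n^{\alpha-1})$ with $0<\alpha<1$ easily gives $e_n=O(n^\alpha)$. Our main result is a converse. An ergodic finite alphabet process with $e_n=O(n^\alpha)$ is isomorphic to a finite alphabet FM process with

$$P(\tau>n)=O(n^{\alpha-1})\ \text{ if } h=0,\qquad P(\tau>n)=O\big(n^{(\alpha-1)/2}\log^6 n\big)\ \text{ if } h>0.$$

No mixing, continuity or positivity is assumed. The first bound cannot be improved. We do not know whether the factor $1/2$ in the second is necessary. The codes depend on the law of the process, so these are representation theorems and not estimation schemes.

For positive entropy the proof has two parts. First, if the last $n$ outputs give the conditional distribution with mean error $O(n^{-\beta})$, where $0<\beta\le1$, then the process together with independent noise is isomorphic to an FM process with tail $O(n^{-\beta}\log^6n)$. Second, the factor of small entropy in Austin's weak Pinsker theorem [3] can be chosen so that the bound $e_n=O(n^\alpha)$ survives. This allows us to remove the noise.

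The closest earlier result is the qualitative theorem of [10]. Kalikow [8, 9] and Oliveira [18] studied representations with a randomized look back time. A given finite alphabet process has such a representation only if its conditional probabilities are almost surely continuous [18], whereas we use convergence in the mean alone. Sublinear growth of information was used as an invariant by Katok and Thouvenot [11] and by Austin [2]. Adams [1] showed that slow entropy does not control the block entropies of generators. Among our tools, hierarchies of markers go back to Keane and Smorodinsky [12], stationary queues to Loynes [15], and sampling by binary expansions to Knuth and Yao [14]. The perturbation of weak Pinsker factors is in the spirit of Thouvenot [23].

Section 2 contains definitions and examples. Section 3 turns a sequence of words into a finite alphabet FM process. Section 4 treats zero entropy and Section 5 treats arbitrary entropy with noise. The noise is removed in Section 6, and Section 7 is devoted to sharpness. The quoted theorems are stated in the Appendix. For background cf. [16, 19, 21].

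## 2. CLASSES OF PROCESSES

Processes are two sided, stationary and ergodic. Their alphabets are finite unless we say otherwise. We write $X_m^n=(X_m,\dots,X_n)$, and $h(X)$ for the entropy rate. Logarithms are binary and $\|\cdot\|$ is the $\ell^1$ norm. One process is a *function* of another if it is its image under a measurable map commuting with the shift. An *isomorphism*, written $\cong$, is such a map which is almost surely invertible. By $X\times U$ we denote the pair formed by independent copies of $X$ and $U$.

**Definition 2.1.** A word $w$ of positive probability is a *memory word* if $p(\cdot|X_{-\infty}^0)$, the conditional distribution of $X_1$, is almost surely constant on the pasts ending in $w$. The look back time $\tau$ is the least $k\ge0$ for which $X_{-k+1}^0$ is a memory word. The process is FM if $\tau<\infty$ almost surely.

By martingale convergence this agrees with the definition in [17]. Suppose that a rule reads the past backwards, stops on the basis of what it has read, and almost surely returns the correct conditional distribution. Then the word read is almost surely a memory word. All our upper bounds on $\tau$ arise in this way.

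**Definition 2.2.** Put

$$e_n(X)=H(X_1^n)-nh(X)=I(X_{-\infty}^0;X_1^n),\qquad v_n(X)=E\big\|p(\cdot|X_{-n+1}^0)-p(\cdot|X_{-\infty}^0)\big\|.$$

**Lemma 2.3.** For a process with alphabet $\mathcal X$,

$$v_n\le 2P(\tau>n),\qquad e_n\le\log|\mathcal X|\sum_{j=0}^{n-1}P(\tau>j),\qquad v_n^2\le \frac{2e_n}{n}.$$

P r o o f. On $\{\tau\le j\}$ the conditional distributions given $j$ outputs and given the whole past coincide. Moreover $e_n=\sum_{j<n}(H(X_1|X_{-j+1}^0)-h(X))$. This gives the first two bounds. The summands are nonincreasing, so Pinsker's inequality gives the third. □

**Definition 2.4.** Processes $X$ and $Y$ are *stably isomorphic* if $X\times U\cong Y\times U'$ for some i.i.d. processes $U$ and $U'$. A process is *$\rho$-lazy* if it has a letter, called blank, whose conditional probability given the past is always $1-\rho$.

Every process is $1$-lazy after an unused letter is added.

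**Example 2.5.** Colour the integers by fair coin tosses, and let $X_t$ consist of the step of an independent simple random walk and the colour at which it arrives. It suffices to look back until both neighbours of the present site have been visited. Hence $P(\tau>n)=O(n^{-1/2})$. This is a K-process which is not Bernoulli [7].

**Example 2.6.** Fix $0<\alpha<1$ and put $J=\{j\ge0:\lfloor\alpha(j+1)\rfloor>\lfloor\alpha j\rfloor\}$. Let $\omega$ be a uniformly distributed $2$-adic integer. Call the times $s$ and $t$ equivalent if $\omega+s$ and $\omega+t$ have the same digits in the places $J$. Give the classes independent fair bits, and let $X_t$ be the bit of the class of $t$.

An *aligned $k$-block* is an interval of length $2^k$ on which the digits in places $k,k+1,\dots$ are constant. It consists of $m_k=2^{\lfloor\alpha k\rfloor}$ classes of equal size. Thus $H(X_1^{2^k})\le k+2m_k$, and so $H(X_1^n)=O(n^\alpha)$.

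An aligned $k$-block is also made of $m_k/m_j$ independent aligned $j$-blocks, each repeated equally often. Letting first $k$ and then $j$ tend to infinity, we see that the limiting frequency of each word is constant. Hence the process is ergodic.

## 3. RECORDS AND QUEUES

Our codes will first produce a word of variable length at each time. A *record* is a finite word over a fixed finite alphabet which ends in a terminal letter and does not contain this letter elsewhere.

Let $\{R_t\}$ be a stationary ergodic sequence of records. Let $\varphi(n)=n^{-\beta}\log^cn$, where $0<\beta\le1$ and $c\ge0$. Consider three conditions.

**(R1)** There is a rule which returns the conditional distribution of each letter of $R_t$ given all preceding letters. It reads the preceding letters of $R_t$, then $R_{t-1},R_{t-2},\dots$, and stops almost surely. Every nonzero probability it returns is at least a constant $\delta>0$. The number of earlier records read is called the *depth* of the letter.

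**(R2)** The expected number of letters of $R_0$ with depth greater than $n$ is $O(\varphi(n))$.

**(R3)** We have $|R_t|\le\zeta_t+\sum_{k\ge1}\ell_k(t)$. Here $\{\zeta_t\}$ is i.i.d. with an exponential moment, and the $\ell_k$ are nonnegative and jointly stationary. For a constant $C_0$ and every interval $I$ of length $2^k$,

$$\sum_{t\in I}\ell_k(t)\le C_0\frac{2^k}{k^2},\qquad\text{and}\qquad \sum_{k:\,2^k>n}E\ell_k(0)=O(\varphi(n)).$$

**Theorem 3.1.** Under (R1)–(R3), the sequence $\{R_t\}$ is isomorphic to a finite alphabet FM process with $P(\tau>n)=O(\varphi(n))$.

P r o o f. Fix an integer $B>E\zeta_0+4C_0+2$. At step $t$ the record $R_t$ joins a queue. The first $B$ letters of the queue are then removed and written into the $B$ cells of $Y_t$. If fewer are available, the remaining cells stay empty and the step is called *idle*.

Since $E|R_0|<B$, the queue has a stationary version. Its backlog after step $t$ is

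$$\sup_{m\ge0}\sum_{t-m<s\le t}(|R_s|-B),$$

and idle steps have positive frequency. The first letter written after an idle step $u$ begins $R_{u+1}$. Hence $Y$ determines the records together with their indices, and $Y\cong R$.

Let $-A$ be the last idle step at or before $0$. If $A=m>n$, then $\sum_{-m<t\le0}|R_t|\ge Bm$. The terms $\ell_k$ with $2^k\le n$ contribute at most $4C_0m$. So either the average of $\zeta_t$ over this interval is at least $E\zeta_0+1$, or the average of $\sum_{2^k>n}\ell_k(t)$ is at least $1$. Chernoff's bound and the maximal ergodic inequality yield $P(A>n)=O(\varphi(n))$.

Consider a cell of $Y_1$. By counting terminal letters since step $-A$, we learn either that it must be empty or that it holds the $j$th letter of $R_t$, with $t$ and $j$ known. The latter event is determined by the preceding cells, and also by the preceding letters of the records. On it these two sets of data determine each other. Thus (R1) gives the conditional distribution of the cell. No letter of $R_s$ is written before step $s$, and $t>-A$. Therefore a letter of depth $d$ requires at most $A+d+1$ previous steps.

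Let $G_n$ be the event that $A>n$ or that $Y_1$ contains a letter of depth greater than $n$. By stationarity, $Y_1$ and $R_0$ contain the same expected number of such letters. Hence $P(G_n)=O(\varphi(n))$.

To find the conditional distribution of all of $Y_1$, apply the rule for a cell along every continuation of positive probability. Each complete continuation has conditional probability at least $\delta^B$. If any of them requires more than $2n+1$ steps, then $P(G_n|Y_{-\infty}^0)\ge\delta^B$. By Markov's inequality,

$$P(\tau>2n+1)\le\delta^{-B}P(G_n)=O(\varphi(n)).\qquad\square$$

## 4. RECODING A PROCESS OF ZERO ENTROPY

A process of zero entropy can announce its future. We divide time into nested blocks and describe each block at its beginning. Every description is then determined by the one a level higher.

**Theorem 4.1.** Let $a(n)=n^\alpha$ with $0<\alpha<1$, or let $a(n)=\log^2n$. If $H(X_1^n)=O(a(n))$, then $X$ is isomorphic to a finite alphabet FM process with $P(\tau>n)=O(a(n)/n)$.

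P r o o f. A periodic process is a Markov chain of finite order, so assume that $X$ is not periodic. Put $\varphi(n)=a(n)/n$.

*Step 1. Markers.* Let $p_r$ be the least period of $X_1^r$. Suppose that $p_r\le r/2$ for all large $r$. Then $p_r+p_{r+1}\le r$, and

$$X_{r+1}=X_{r+1-p_{r+1}}=X_{r+1-p_{r+1}-p_r}=X_{r+1-p_r}.$$

So $p_r$ is eventually constant, an event of probability zero. We may therefore choose words $w_k$ of positive probability with $|w_k|\ge2\cdot4^k$ and least period greater than $|w_k|/2$. Let $O_k$ be the set of times at which an occurrence of $w_k$ ends. Its points are more than $|w_k|/2$ apart.

Put $S_0=\mathbb Z$. Starting afresh at each point of $O_k$, select the first, third, fifth, … point of $S_{k-1}$. Let $S_k$ be the set of selected points. Of two consecutive points of $S_{k-1}$ at least one is selected, so the gaps of $S_k$ are at most $2^k$. For an interval $I$,

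$$|S_k\cap I|\le\tfrac12\big(|S_{k-1}\cap I|+|I|4^{-k}\big)+1.$$

By induction $|S_k\cap I|\le2^{1-k}|I|+2$. In particular, an interval of length $2^k$ contains at most four points of $S_k$. For $k\ge1$, a *$k$-block* is an interval $[t,t')$ between consecutive points of $S_k$.

*Step 2. Descriptions.* The *content* of an interval at level $k$ consists of $X$ and $S_1,\dots,S_k$ on it, in relative coordinates. At most two occurrences of $w_j$ begin before a given interval $I$ and end in it. Also, $S_j\cap I$ is determined by $S_{j-1}\cap I$, $O_j\cap I$ and one parity bit. So the content of an interval of length $n=2^{k+1}$ has entropy at most

$$H(X_1^n)+k\big(2\log(n+1)+1\big)=O(a(2^k)).$$

Fix a binary prefix code for it with this mean length. Let $\Lambda_k(u)$ be the length of the codeword for $[u,u+2^{k+1})$.

The content of a $k$-block can be specified by an offset and a length, of $k$ bits each, followed by the codeword of some content which contains it at that offset. The shortest such string, with ties broken lexicographically, is the *description* of the block. It depends only on the content of the block. If the block begins at $t$, the length $D_k(t)$ of its description satisfies

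$$D_k(t)\le2k+2^{-k}\sum_{t-2^k<u\le t}\Lambda_k(u).$$

Put $D_k(t)=0$ for $t\notin S_k$. By stationarity and Step 1,

$$ED_k(0)\le2k\,2^{1-k}+4\cdot2^{-k}E\Lambda_k(0)=O(\varphi(2^k)).\tag{1}$$

*Step 3. Long descriptions.* Call a $k$-block *heavy* if its description is longer than $2^k/k^2$. The probability that $0$ lies in a heavy $k$-block is at most $k^2ED_k(0)$, which is summable. So each time lies in only finitely many heavy blocks.

Take every heavy block which lies in no heavy block of higher level, and declare it *void*. If its level is $k$, then for each $j<k$ discard its $j$-blocks and cut it from the left into void $j$-blocks of length $2^j$, the last possibly shorter. In the new hierarchy, at most five $k$-blocks begin in any interval of length $2^k$.

The *message* of a void $k$-block is a special letter followed by its length in $k$ bits. The message of any other block is its description. The message of a $(k+1)$-block determines the positions and messages of the $k$-blocks inside it.

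*Step 4. Records.* Let $L_t$ be the highest level of a block beginning at $t$, or $0$ if there is none. It is almost surely finite. The record $R_t$ consists of $L_t$ ones, a zero, the messages of the blocks beginning at $t$, and the terminal letter. The messages are written in decreasing order of level, each followed by a separator.

The $k$th letter of the initial unary part is determined by the message of the last $k$-block begun before $t$. Its depth is at most $2^k$. A message of level $k$ is determined by the message of the enclosing $(k+1)$-block, so its letters have depth at most $2^{k+1}$. This gives (R1).

Messages of level $k$ have length $O(2^k/k^2)$. Together with (1) and the bound of five blocks, this gives (R2) and (R3), with $\zeta_t=2$. Every time lies in a block which is not void, so the records determine $X$. Now apply Theorem 3.1. □

Lemma 2.3 supplies the converse.

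**Corollary 4.2.** Let $h(X)=0$ and $0<\beta<1$. Then $X$ is isomorphic to a finite alphabet FM process with $P(\tau>n)=O(n^{-\beta})$ if and only if it is isomorphic to a finite alphabet process with block entropies $O(n^{1-\beta})$.

## 5. RECODING WITH INDEPENDENT NOISE

With positive entropy the future cannot be announced. We display instead the random numbers which drive the process. From them a provisional trajectory is computed with a short memory. At increasingly rare times it is recomputed with a longer memory, and the corrections are displayed.

**Theorem 5.1.** Let $0<\beta\le1$ and $v_n(X)=O(n^{-\beta})$. There is an i.i.d. process $U$ such that $X\times U$ is isomorphic to a finite alphabet FM process $Y$ with

$$P(\tau>n)=O(n^{-\beta}\log^6n).$$

If $X$ is $\rho$-lazy, we can also have $h(Y)\le\eta(\rho)$. Here $\eta$ depends only on $\beta$ and the size of the alphabet of $X$, and $\eta(\rho)\to0$ as $\rho\to0$.

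P r o o f. We take $\rho=1$ when no laziness is assumed. Constants may depend on the process.

*Step 1. Sampling.* Let $q$ be the number of nonblank letters and put $D=2q$. Let $V=(K,\xi)$, where $P(K=m)=2^{-m}$ for $m\ge1$, and $\xi$ is independent and uniform on $\{1,\dots,D\}$. Fix numbers $\theta_m\in[0,1]$.

Given a distribution $p=p^{(1)}$ on the nonblank letters, proceed recursively. Put

$$a_m(x)=\max\{0,\lfloor2Dp^{(m)}(x)-\theta_m\rfloor\}.$$

These integers have sum at least $D$. By a fixed rule depending only on $a_m$, choose integers $0\le b_m(x)\le a_m(x)$ with sum $D$, and assign the letter $x$ to $b_m(x)$ of the pairs $(m,\xi)$. Put $p^{(m+1)}=2p^{(m)}-b_m/D$, which is again a distribution. Since $p=\sum_m2^{-m}b_m/D$, the assigned letter $F(p,V)$ has distribution $p$.

For the moment let the $\theta_m$ be independent and uniform. If the recursions for $p$ and $p'$ agree before stage $m$, their remainders differ by $2^{m-1}(p-p')$. Thus they first disagree at stage $m$ with probability at most $D2^m\|p-p'\|$. Such a disagreement matters only if $K\ge m$. Hence, for every $M$,

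$$P\big(F(p,V)\ne F(p',V)\big)\le2DM\|p-p'\|+2^{-M}.\tag{2}$$

For $\rho<1$, give $V$ an extra value of probability $1-\rho$ which produces the blank. Otherwise apply the above to the distribution conditioned on being nonblank. Inequality (2) remains valid.

With $V$ independent of the past, define

$$d_k=P\big(F(p(\cdot|X_{-2^k+1}^0),V)\ne F(p(\cdot|X_{-\infty}^0),V)\big).$$

By (2), the mean of $d_k$ over $\theta$ is $O(k2^{-\beta k})$. We can therefore fix $\theta$ so that $\sum_{k\ge1}k^{-3}2^{\beta k}d_k<\infty$. With $\epsilon_k=(k+1)^32^{-\beta k}$ we then have $\sup_{j\ge k}d_j=O(\epsilon_k)$.

Given $X$, choose the $V_t$ independently, each with the law of $V$ conditioned on $F(p(\cdot|X_{-\infty}^{t-1}),V)=X_t$. Then $V_t$ has the law of $V$ and is independent of $(X,V)_{-\infty}^{t-1}$. Add independent i.i.d. *labels* $L_t\ge0$ with

$$\pi_k=P(L_t\ge k)=\min\{\rho/2,\;k^52^{-\beta k}\},\qquad k\ge1.$$

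The process $(X,V,L)$ is a function of $X$ and an independent i.i.d. sequence. So it is ergodic, and by Lemma 8.1 it is isomorphic to some $X\times U$.

*Step 2. Provisional trajectories.* For a sequence $x$ put

$$f_k(x,s)=F\big(p(\cdot|x_{s-2^k}^{s-1}),V_s\big),$$

with any fixed convention for words of probability zero. For $s\le t$ let $\lambda(s,t)=\max_{s\le u\le t}L_u$. We have

$$\sum_{s\le t}P\big(f_{\lambda(s,t)}(X,s)\ne X_s\big)\le\sum_k\frac{d_k}{\pi_{k+1}}<\infty.$$

So almost surely there is a unique sequence $X^{[t]}$ on $(-\infty,t]$ which agrees with $X$ sufficiently far to the left and satisfies

$$X^{[t]}_s=f_{\lambda(s,t)}(X^{[t]},s),\qquad s\le t.$$

It is a function of $(X,V,L)_{-\infty}^t$. If $L_u$ is at least as large as every label in $(u,t]$, then $X^{[t]}$ and $X^{[u]}$ agree up to time $u$.

We claim that for $j\le\lambda(s,t)$,

$$P\big(X^{[t]}_s\ne f_j(X^{[t]},s)\,\big|\,L\big)\le d_{\lambda(s,t)}+d_j=O(\epsilon_j).\tag{3}$$

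Fix the labels and start the recursion from the true $X$ at time $-N$. By induction on $s$, the $2^{\lambda(s,t)}$ letters preceding $s$ have the stationary distribution and are independent of $V_s$. Indeed, the next letter is drawn from the correct conditional distribution, and $\lambda(s+1,t)\le\lambda(s,t)$. This proves (3) for the recursion started at $-N$. That recursion equals $X^{[t]}$ for all large $N$, so (3) follows.

*Step 3. Messages.* Let $r_k$ be the largest $r$ with $\pi_r\ge k2^{-k}$. For $k\ge k_0$, where $k_0$ is large enough,

$$k\le r_k=O(k),\qquad \pi_{r_k}=O(k2^{-k}).$$

A *node* is a pair $(k,t)$ with $k_0\le k\le L_t$. Its *state* $\sigma_k(t)$ is the restriction of $X^{[t]}$ to $(t-2^k,t]$. Let $t'$ be the last time before $t$ with $L_{t'}\ge L_t$. The *message* $M_k(t)$ is a list of positions $s$ with their letters $X_s^{[t]}$. Each entry takes $k+1$ symbols. There are two cases.

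*Update.* If $L_t<r_k$ and $t-t'\le2^k$, list the $s\in(t',t]$ for which $X^{[t]}_s\ne f_k(X^{[t]},s)$. Together with $V$ and $\sigma_k(t')$, this determines $\sigma_k(t)$.

*Restart.* Otherwise list the first position of $(t-2^k,t]$, and every later position $s$ for which $X^{[t]}_s\ne f_j(X^{[t]},s)$. Here $2^j$ is the largest power of two not exceeding the number of positions of this interval before $s$. Together with $V$, this determines $\sigma_k(t)$.

Thus $\sigma_k(t)$ is recovered by following $t,t',t'',\dots$ back to a restart. This chain stops no earlier than the last time at or before $t$ whose label is at least $r_k$.

By (3), the expected number of entries of a restart, given the labels, is

$$1+O\Big(\sum_{j<k}2^j\epsilon_j\Big)=O(k2^k\epsilon_k).$$

When $L_t<r_k$, this expected number is $O(k\epsilon_k(t-t'))$ in both cases. Also $E[(t-t');L_t=i]=P(L_t=i)/\pi_i\le1$. Taking $M_k(t)$ to be empty when $L_t<k$, we obtain

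$$E|M_k(0)|=O\big(k^2\epsilon_k(r_k+2^k\pi_{r_k})\big)=O(k^62^{-\beta k}).\tag{4}$$

*Step 4. Computing a level from the next one.* For a node $(k,t)$ consider the conditions

(a) some time in $(t-2^{k+1},t-2^k]$ has label at least $r_{k+1}$;

(b) $\sum_{t-2^k<s\le t}|M_k(s)|\le2^k/k^2$.

Suppose that (a) holds. We claim that every message occurring in (b) is determined by the messages of level $k+1$ in $(t-2^{k+1},t]$ and by $(V,L)$ on $[t-2^{k+2},t]$.

Indeed, let $(k,s)$ be one of these nodes, and let $u\le s$ be the last time with $L_u\ge k+1$. By (a) and Step 3, the given data determine $\sigma_{k+1}(u)$. The sequence $X^{[s]}$ agrees with $X^{[u]}$ up to $u$ and is generated by $f_k$ on $(u,s]$. So it is known on $(s-2^{k+1},s]$, which is all that $M_k(s)$ requires.

Let $(k,t)$ *point to* all nodes $(k+1,s)$ with $t-2^{k+1}<s\le t$. Call a node *good* if it and all nodes reachable from it satisfy (a) and (b). Then a node is good exactly when it satisfies (a) and (b) and points only to good nodes.

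Divide $(-6\cdot2^j,0]$ into twelve intervals of length $2^{j-1}$. Let $E_j$ be the event that each contains a label at least $r_{j+1}$, and that the messages of level $j$ in their union have total length at most $2^j/j^2$. Then

$$P(E_j^c)\le12e^{-(j+1)/4}+6j^2E|M_j(0)|,$$

which is summable by (4). On $E_j$, all nodes of level $j$ in $(-2^{j+2},0]$ satisfy (a) and (b). Every node of level $j$ reachable from a node of level $k$ in $(-2^k,0]$ lies in that interval. Hence almost surely, for all large $k$, every node of level $k$ in $(-2^k,0]$ is good.

*Step 5. Records.* The record $R_t$ begins with a header containing $L_t$ and $V_t$, with $L_t$ and $K_t$ in unary. Then, for $k=L_t,L_t-1,\dots,k_0$, it contains $M_k(t)$ if the node is good and a letter $\bot$ otherwise, followed by a separator. It ends with the terminal letter.

The record $R_t$ is a function of $(X,V,L)_{-\infty}^t$, so its header is independent of the earlier records. The letters of the header have depth zero. Their nonzero conditional probabilities are bounded below, because $\pi_{k+1}/\pi_k\to2^{-\beta}$.

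The part of level $k$ is determined with depth at most $2^{k+2}$. One checks (a), checks that none of the nodes pointed to shows $\bot$, computes the messages as in Step 4, and checks (b). Thus (R1) holds, and (4) gives (R2) with $\varphi(n)=n^{-\beta}\log^6n$.

For (R3), let $\zeta_t$ be the length of the header plus $2L_t+1$. Let $\ell_k(t)=|M_k(t)|$ at good nodes and $\ell_k(t)=0$ elsewhere. In any interval of length $2^k$, condition (b) at the last good node gives the required bound.

Almost surely, for all large $k$, the nodes of level $k$ in $(-2^k,0]$ are good and one of them has label at least $r_k$. So the records determine the state at the last of these nodes, and then $X^{[0]}$ on $(-2^k,0]$ by the recursion. They therefore determine every $X^{[t]}$. Since $P(X_0^{[t]}\ne X_0)\to0$ as $t\to\infty$, they determine $X$.

We have shown that $R\cong(X,V,L)$, and Theorem 3.1 provides $Y$. Finally, everything but the header is determined by the past, so $h(Y)\le H(L_0)+H(V_0)$. This tends to zero with $\rho$. □

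## 6. REMOVING THE NOISE

Austin's theorem splits a process into an i.i.d. part and a part of small entropy, but gives no bound on the excess entropy of the latter. We obtain such a bound by approximating the small part blockwise and writing each approximation in bits which are fair within their block.

**Theorem 6.1.** Let $0<\alpha<1$ and $e_n(X)=O(n^\alpha)$. For every $0<\rho<1$, the process $X$ is stably isomorphic to a $\rho$-lazy process $X'$ on eleven letters with $e_n(X')=O(n^\alpha)$.

P r o o f. Fix $C>0$ with $e_n(X)\le Cn^\alpha$, and a small $\epsilon>0$ to be specified in Step 4. We construct processes $W^1,W^2,\dots$, all functions of $X$ and independent i.i.d. variables. Write

$$Z^K=(W^1,\dots,W^K),\qquad S^K=(X,Z^K),$$

with $Z^0$ trivial. The letter $W_t^K$ tells whether $t$ is a *marker* and whether it is a *slot*, and at a slot it also carries a bit. So it has six possible values. We call it empty if $t$ is neither. We shall maintain

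$$e_n(S^K)\le Cn^\alpha+C_K\quad\text{for all }n,\tag{5}$$

with finite constants $C_K$.

*Step 1. Construction of $W^{K+1}$.* Choose a small $\gamma>0$. By Lemma 8.2 there are functions $G$ and $U$ of $S^K$ such that $U$ is i.i.d. and independent of $(Z^K,G)$, the triple $(Z^K,G,U)$ determines $X$, and $h(Z^K,G)-h(Z^K)<\gamma/2$.

Choose $w$ and a function $\psi$ of $(Z^K,G,U)_{-w}^w$ which equals $X_0$ with probability at least $1-2^{-K}$. Put $\delta=2^{-K}/(2w+1)$. Approximate $G$ by a sliding block function $\hat G$ of $S^K$, of radius $m$, so closely that

$$P(\hat G_0\ne G_0)<\delta,\qquad H(\hat G_0|G_0)<\min\{\delta^2,\gamma/2\}.$$

Independently of everything else, make each time a marker with probability $1/N$ and a slot with probability $2\gamma$. Here $N=N_{K+1}$ will be large. A *block* is an interval $(t,t']$ between consecutive markers, and $B_t$ denotes the block containing $t$.

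Let $B$ be a block of length $\ell$ with $b$ slots. Let $\Gamma_B$ be the word $\hat G$ on $B$ without its first and last $m$ positions. This word is a function of $S_B^K$. Given $Z_B^K$, divide $[0,1]$ into intervals whose lengths are the conditional probabilities of the values of $\Gamma_B$. Choose a uniform point in the interval of the actual value, and write its first $b$ binary digits into the slots. This defines $W^{K+1}$. Given the markers and slots, these $b$ digits are independent fair bits, independent of $Z_B^K$.

We have $h(Z^K,\hat G)-h(Z^K)<\gamma$. By the Shannon–McMillan theorem, with probability tending to one as $N\to\infty$, the interval used for $B_0$ has length at least $2^{-\gamma\ell}$ while $b\ge3\gamma\ell/2$. The digits and $Z^K_{B_0}$ therefore identify $\Gamma_{B_0}$ with probability tending to one. So for large $N$ there is a function $G'$ of $Z^{K+1}$ with

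$$P(G_0'\ne G_0)<2\delta.\tag{6}$$

We also require that $C_K\le CN^\alpha$, that $N_{K+1}^{1-\alpha}\ge2N_K^{1-\alpha}$, and that $2\gamma+1/N\le\epsilon2^{-K-1}$. At all later stages we take $\gamma$ and $1/N$ so small that, for the present $\delta$,

$$\sum_{j>K+1}H(W_0^j)<\delta^2.\tag{7}$$

To verify (5), let $D_t$ consist of the endpoints of $B_t$ relative to $t$ and the word $S^{K+1}$ on $B_t$. It has finite entropy. The past of $S^{K+1}$ up to $0$ is determined by that of $S^K$, the new independent variables up to $0$, and $D_0$. Its restriction to $[1,n]$ is determined by the corresponding data on $[1,n]$ together with $D_1$ and $D_n$. Hence $e_n(S^{K+1})\le e_n(S^K)+3H(D_0)$.

*Step 2. Stable isomorphism.* Let $Z=(W^1,W^2,\dots)$. Almost surely only finitely many coordinates of $Z_0$ are nonempty, and $H(Z_0)<\infty$. By Lemma 8.1, $(X,Z)$ is isomorphic to the product of $X$ and an i.i.d. process. We prove the same with $Z$ in place of $X$.

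Fix $K$ and keep the notation of Step 1. The process $W^{K+1}$ depends on $S^K$ only through $(Z^K,\hat G)$. Consequently

$$h(U|Z^{K+1})\ge h(U|Z^K,\hat G)\ge h(U)-\delta^2.$$

By (7), $H(U_0|U_{-\infty}^{-1},Z)\ge H(U_0)-2\delta^2$. By Pinsker's inequality, the conditional law of $U_t$ given $(U_{-\infty}^{t-1},Z)$ is on average within total variation distance $\delta$ of its marginal.

At each $t$ couple these two laws maximally, using fresh randomness. This gives a jointly stationary process $U'$ which has the law of $U$, is independent of $Z$, and satisfies $P(U_0'\ne U_0)\le\delta$. By (6), the function $\psi$ applied to $(Z^K,G',U')$ equals $X_0$ with probability at least $1-4\cdot2^{-K}$. Since $K$ is arbitrary, Lemma 8.1 applies.

*Step 3. Excess entropy.* Again fix $K$. Let $f(n)=Cn^\alpha+C_K$, and let $\Lambda$ be the process of markers and slots of $W^{K+1}$. Note that $e_n(Z^K)\le e_n(S^K)\le f(n)$.

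Condition on a realization of $\Lambda$. If $A$ is a union of consecutive blocks, then $Z_A^{K+1}$ is a function of $S_A^K$ and independent variables attached to $A$. The same holds for the half line before $A$. So the mutual information between $Z_A^{K+1}$ and the preceding part of $Z^{K+1}$ is at most $f(|A|)$.

For a block $B$ of length $\ell$ with $b$ slots, write the conditional entropy of $Z_B^{K+1}$ given the preceding part as

$$\ell h(Z^K)+b-\Delta(B).$$

Without conditioning on the preceding part, its entropy is $H(Z_B^K)+b$. Hence $|\Delta(B)|\le f(\ell)$. Put $d=E[\Delta(B_0)/|B_0|]$. By Jensen's inequality, $|d|\le f(N)/N\le2CN^{\alpha-1}$. The chain rule gives

$$h(Z^{K+1})=H(\Lambda_0)+h(Z^K)+2\gamma-d.\tag{8}$$

Each slot carries at most one bit. Therefore, for every $n$,

$$e_n(Z^{K+1})\le e_n(Z^K)+2CnN^{\alpha-1}.\tag{9}$$

For $n\ge N$ we need a better bound. Split $[1,n]$ into the union $A$ of the blocks it contains and at most two end pieces. Given the realization of $\Lambda$, the entropy of $Z^{K+1}$ on $[1,n]$ is at most

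$$nh(Z^K)+\#\{\text{slots in }[1,n]\}-\sum_{B\subset A}\Delta(B)+3f(n).$$

The sum here differs from $\sum_{t=1}^n\Delta(B_t)/|B_t|$ by at most $f(|B_1|)+f(|B_n|)$, whose mean is at most $2f(2N)$.

The conditional law in question depends on $\Lambda$ only through $\Lambda_1^n$ and three integers. These are the last marker at or before $0$, the first marker at or after $n$, and the number of slots of $B_1$ before time $1$. Their joint entropy is $O(\log N)$, which is at most $CN^\alpha$ if $N$ was chosen large enough. Using (8) we conclude that

$$e_n(Z^{K+1})\le3f(n)+2f(2N)+CN^\alpha\le13Cn^\alpha,\qquad n\ge N.\tag{10}$$

Now let $N_K\le n<N_{K+1}$. Apply (10) at level $K$ and (9) at all higher levels. Since $\sum_jH(W_0^j)<\infty$, we may pass to the limit and get

$$e_n(Z)\le13Cn^\alpha+2Cn\sum_{j>K}N_j^{\alpha-1}\le17Cn^\alpha.$$

*Step 4. Laziness.* Let $J_t$ be the highest index of a nonempty coordinate of $Z_t$, or $0$ if there is none. The $J_t$ are i.i.d. with $P(J_t\ge j)\le2\epsilon2^{-j}$ for $j\ge1$.

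At each time with $J_t>0$, a word joins a queue. It consists of $W_t^1,\dots,W_t^{J_t}$, the binary expansion of the time since the previous arrival, and a terminal letter. Nine letters suffice for this. Choose $\epsilon$ so small that the mean number of letters arriving per unit time is less than $\rho$.

Let an independent clock tick at each time with probability $\rho$. At a tick, $X_t'$ is the next letter of the queue, or a filler if the queue is empty. At other times $X_t'$ is blank. In the stationary regime $X'$ is $\rho$-lazy.

The process $X'$ determines the ticks and the words, and it determines the arrival times up to a common shift. This shift is also determined, because no word starts before its arrival and almost surely some word starts exactly at its arrival. Thus $X'$ is isomorphic to the product of $Z$ and the clock. By Step 2 it is stably isomorphic to $X$.

Consider the length of a word minus the number of ticks before the next arrival. These differences form a one-dependent sequence with negative mean and an exponential moment. So the content of the queue at time $0$ has finite mean length, and hence finite entropy. Together with the time since the last arrival, and with $Z$ and the clock on $[1,n]$, it determines $X'$ on $[1,n]$. Therefore $e_n(X')\le e_n(Z)+O(1)$. □

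**Lemma 6.2.** If $X$ and $Y$ are stably isomorphic and $h(Y)<h(X)$, then $X\cong Y\times U$ for an i.i.d. process $U$.

P r o o f. By Lemma 8.2, $X\cong G\times U^0$ with $U^0$ i.i.d. and $h(G)<h(X)-h(Y)$. Thus $G$ and $Y$ are factors of one system, in which each has an independent i.i.d. complement. Applying Lemma 8.1 twice, we get

$$G\times U^1\cong(G,Y)\cong Y\times U^2$$

with $U^1$ and $U^2$ i.i.d. Here $h(U^1)\le h(Y)<h(U^0)$. By Ornstein's isomorphism theorem [19], $U^0\cong U^1\times U^3$ with $U^3$ i.i.d. Hence $X\cong Y\times U^2\times U^3$. □

A $\rho$-lazy process on eleven letters has small entropy when $\rho$ is small. We thus obtain a weak Pinsker theorem with a rate.

**Corollary 6.3.** Let $h(X)>0$ and $e_n(X)=O(n^\alpha)$ with $0<\alpha<1$. For every $\epsilon>0$ we have $X\cong X'\times U$, where $U$ is i.i.d., $h(X')<\epsilon$ and $e_n(X')=O(n^\alpha)$.

We can now prove the main result.

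**Theorem 6.4.** A stationary ergodic finite alphabet process is isomorphic to a finite alphabet FM process with $P(\tau>n)=O(n^{-\beta})$ for some $\beta>0$ if and only if it is isomorphic to a finite alphabet process $X$ with $e_n(X)=O(n^\alpha)$ for some $0<\alpha<1$. Given such an $X$, one can achieve

$$P(\tau>n)=\begin{cases}O(n^{\alpha-1})&\text{if }h(X)=0,\\ O\big(n^{(\alpha-1)/2}\log^6n\big)&\text{if }h(X)>0.\end{cases}$$

P r o o f. Necessity follows from Lemma 2.3. The case $h(X)=0$ is Theorem 4.1.

Let $h(X)>0$ and $\beta=(1-\alpha)/2$. Choose $\rho$ with $\eta(\rho)<h(X)$, where $\eta$ is the function of Theorem 5.1 for eleven letters. Take $X'$ from Theorem 6.1. By Lemma 2.3, $v_n(X')=O(n^{-\beta})$.

Theorem 5.1 now gives an FM process $Y$ with the stated tail, stably isomorphic to $X$, and with $h(Y)<h(X)$. By Lemma 6.2, $X\cong Y\times U$. An independent i.i.d. coordinate does not increase the look back time. □

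## 7. THE SHARPNESS OF THE RATES

We first show that summable tails, and in particular exponential ones, occur only for the simplest systems. This is a short consequence of a theorem of Berbee.

**Theorem 7.1.** If $\sum_nv_n(X)<\infty$, in particular if $E\tau<\infty$, then $X$ is isomorphic to the product of an i.i.d. process and a finite cyclic rotation. Either factor may be trivial.

P r o o f. Put $q_t=p(X_t|X_1^{t-1})/p(X_t|X_{-\infty}^{t-1})$. These ratios are almost surely positive, and $E|q_t-1|\le v_{t-1}$. So $\prod_{t\ge1}q_t$ converges almost surely to a positive limit.

The partial products are the likelihood ratios of the unconditional law of the future with respect to its conditional law given $X_{-\infty}^0$. Hence the conditional law is almost surely absolutely continuous with respect to the unconditional one.

By Lemma 8.3, the system is a tower of some constant height $p$ over a Bernoulli shift of entropy $ph(X)$. The product of a $p$-cycle and an i.i.d. process of entropy $h(X)$ is such a tower too. The two are isomorphic by Ornstein's theorem. □

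Next we show that every exponent between $0$ and $1$ is the exact exponent of some system, and that no extension improves it.

**Theorem 7.2.** Let $0<\beta<1$ and let $X$ be the process of Example 2.6 with $\alpha=1-\beta$. Then $X$ is isomorphic to a finite alphabet FM process with $P(\tau>n)=O(n^{-\beta})$. No finite alphabet FM process having $X$ as a factor satisfies $P(\tau>n)=o(n^{-\beta})$.

P r o o f. The first assertion follows from Theorem 4.1. Let $X$ be a function of $Y$. A factor of zero entropy is measurable with respect to the past, so $e_n(Y)\ge I(X_1^n;Y_1^n)$.

Approximate $X$ by a sliding block function of $Y$ with error probability below $1/20$. Let $n=2^{k+1}$, and realize $\omega$ on the same probability space. The position $\kappa$ of the first aligned $k$-block in $[1,n]$ has entropy $k$. Given $\kappa$, this block carries $m_k$ independent fair bits.

Guess each bit by a majority vote of the approximation over its class. The expected fraction of wrong guesses is at most $1/5+o(1)$. By Fano's inequality, $I(X_1^n;Y_1^n|\kappa)\ge m_k/6$ for large $k$. Thus $e_n(Y)\ge m_k/6-k$, which is of order $n^{1-\beta}$. Lemma 2.3 finishes the proof. □

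Finally we determine the optimal exponent within a stable isomorphism class. Let $\beta_\tau(X)$ be the supremum of the $\beta>0$ for which some process stably isomorphic to $X$ has $P(\tau>n)=O(n^{-\beta})$. Define $\beta_v(X)$ in the same way with $v_n$ in place of the tail. An empty supremum is taken to be $0$.

**Corollary 7.3.** For every stationary ergodic finite alphabet process, $\beta_\tau(X)=\beta_v(X)$. The common value lies in $[0,1]\cup\{\infty\}$, and every value in $(0,1)$ occurs.

P r o o f. Lemma 2.3 gives $\beta_\tau\le\beta_v$. If $\beta_v\le1$, Theorem 5.1 gives the reverse inequality. If $\beta_v>1$, then by Theorem 7.1 the class contains a Markov chain, and both exponents are infinite. The last assertion is Theorem 7.2. □

## 8. APPENDIX

The first lemma combines Thouvenot's relative isomorphism theorem with the fact that relatively Bernoulli processes are closed under factors and under limits in the relative $\bar d$ distance.

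**Lemma 8.1.** (Thouvenot [22]; cf. also [13, 20].) Let $(Z,X)$ be stationary and ergodic, with a countable alphabet and $H(Z_0,X_0)<\infty$. Suppose that for every $\epsilon>0$ it has a stationary extension $(Z,X,U)$ in which $U$ is i.i.d. with arbitrary values, $U$ is independent of $Z$, and some measurable function of the sequences $(Z,U)$ equals $X_0$ with probability at least $1-\epsilon$. Then $(Z,X)\cong Z\times U'$ for a finite alphabet i.i.d. process $U'$, by an isomorphism which leaves $Z$ unchanged.

The second is the relative weak Pinsker theorem, with the intermediate factor represented by a finite generator.

**Lemma 8.2.** (Austin [3].) Let $(Z,X)$ be a stationary ergodic finite alphabet process and let $\gamma>0$. There are finite alphabet processes $G$ and $U$, both functions of $(Z,X)$, such that $U$ is i.i.d. and independent of $(Z,G)$, the triple $(Z,G,U)$ determines $X$, and $h(Z,G)-h(Z)<\gamma$.

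**Lemma 8.3.** (Berbee [4]; cf. Section 4 of [5].) Let $X$ be a stationary ergodic finite alphabet process. Suppose that the joint law of $X_{-\infty}^0$ and $X_1^\infty$ is not singular with respect to the product of its marginals. Then for some $p\ge1$ the space splits into $p$ sets, cyclically permuted by the shift, on each of which the sequence of consecutive $p$-blocks is weak Bernoulli. By [6], this sequence is isomorphic to an i.i.d. process.
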